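# A short proof of strong consistency for autoregressive predictors in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz-Medina and Álvarez-Liébana [12] stated an exponential inequality, and deduced strong consistency in the norm of $\mathcal L(B)$, for the component-wise estimator of the autocorrelation operator of an autoregressive process in a separable Banach space $B$. This paper gives a short proof of their theorem from the inequalities of Weyl and McDiarmid. One identity for spectral projections, used first in the Hilbert norm and then in the Banach norm, replaces the analysis of individual eigenvectors. The resulting bound is sharper and involves a single spectral gap. The hypotheses are also weaker. This matters because one summability condition in [12] cannot hold as printed, whereas the two consequences of it used here can.

## 1. Introduction

First order autoregression is a basic model for functional data observed over time. Its theory is presented in Bosq's monograph [1], where the autocorrelation operator $\rho$ is estimated by projection onto the leading eigenvectors of the empirical autocovariance operator. In Hilbert spaces, weak convergence for this method was studied by Mas [8], and consistency without spacing assumptions on the eigenvalues by Hörmann and Kidziński [4]. Minimax prediction rates for a ridge estimator were obtained by Mas and Roche [9].

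For processes in a Banach space $B$, called ARB(1) processes, Bosq [1] treated $B=\mathcal C[0,1]$, and Rachedi and Mourid [11] studied a sieve estimator. Labbas and Mourid [6] embedded a general separable $B$ in the Hilbert space $\widetilde H$ of Kuelbs [5] and obtained consistency in $\mathcal L(\widetilde H)$. Theorem 1 of Ruiz-Medina and Álvarez-Liébana [12] concerns the norm of $\mathcal L(B)$ itself. Its proof, the only one we know of, rests on nine lemmas and on exponential inequalities from [1]. It estimates the covariance kernel in $B\times B$, then each empirical eigenvector in $B$, and finally sums the errors.

The proof given here works with the whole spectral projection. The autocovariance operator maps $\widetilde H$ boundedly into $B$. Consequently, the identity that controls the projection in $\widetilde H$ also controls it in $B$, and the random part of the error is bounded by a multiple of one scalar variable.

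The ingredients have precedents.

- The Hilbert space step is the $\sin\Theta$ argument of Davis and Kahan [2].
- Single-gap bounds for empirical projections, combined with bounded differences, appear in Zwald and Blanchard [13].
- The martingale structure of the empirical normal equation is standard; see [1, 8].
- The eigenvalue equation is used to pass to a stronger norm, one eigenvector at a time, in Li and Hsing [7], in Lemma 8 of [12], and in Holzmann and Wilk [3]. The last paper also uses the mixed operator norm employed below.

One hypothesis needs care. Assumption A5 of [12] requires an embedding to be Hilbert–Schmidt and expresses this by a series. That series omits the eigenvalue weights and always diverges. We make no use of this contradiction. We extract two consequences of A5, prove the theorem under them, and exhibit processes that satisfy them. We also show that merely restoring the weights would make the theorem false.

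Section 2 fixes the notation. Section 3 contains the assumptions and three lemmas, whose proofs are in Section 4. The theorem is proved in Section 5. Section 6 gives the examples, which the proof does not need, and Section 7 concludes.

## 2. Preliminaries

Let $B$ be a real separable Banach space. Let $\{F_m\}\subset B^\star$ be any sequence with $\|x\|_B=\sup_m|F_m(x)|$ for all $x\in B$, and let $t_m>0$ with $\sum_m t_m=1$. Following [5], $\widetilde H$ is the completion of $B$ for the inner product
$$\langle x,y\rangle=\sum_m t_mF_m(x)F_m(y).$$
Its norm is written $|\cdot|$. Setting $\|x\|_H^2=\sum_mF_m(x)^2$ and $H=\{x\in B:\|x\|_H<\infty\}$, we have $|x|\le\|x\|_B\le\|x\|_H$.

We write $\|T\|$ for the operator norm on $\widetilde H$, and $\|T\|_*$ for the operator norm from $\widetilde H$ into $B$. The following inequalities will be used throughout:
$$\|T\|\le\|T\|_*,\qquad \|T\|_{\mathcal L(B)}\le\|T\|_*,\qquad \|TS\|_*\le\|T\|_*\|S\|.$$
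The operator $x\otimes y:h\mapsto\langle x,h\rangle y$ satisfies $\|x\otimes y\|_*\le\|x\|_B\|y\|_B$.

Let $\{\varepsilon_n\}$ be iid, centered and square integrable in $B$. Let $\rho\in\mathcal L(B)$ satisfy $\|\rho^{j_0}\|_{\mathcal L(B)}<1$ for some $j_0$, so that
$$r=\sum_{\ell\ge0}\|\rho^\ell\|_{\mathcal L(B)}<\infty .$$
The ARB(1) process is the stationary solution $X_n=\sum_{\ell\ge0}\rho^\ell\varepsilon_{n-\ell}$ of $X_n=\rho X_{n-1}+\varepsilon_n$. Put
$$C=\mathrm E(X_0\otimes X_0),\qquad C_n=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad D_n=\frac1{n-1}\sum_{i=0}^{n-2}X_i\otimes X_{i+1}.$$

Two conventions of [12] remain in force. First, $\rho$ extends boundedly to $\widetilde H$; the norm $\|\rho\|$ enters the constants in [12]. Second, $C$ is injective, which is what identifies $\rho$; in [12] all eigenvalues are positive and $C^{-1}$ is used.

Let $(\lambda_j,\phi_j)$ and $(\lambda_{n,j},\phi_{n,j})$ be the eigenvalues, in decreasing order, and orthonormal eigenvectors of $C$ and $C_n$ on $\widetilde H$. The eigenvalues are denoted $C_j$ and $C_{n,j}$ in [12]. The $\phi_j$ form a basis of $\widetilde H$, and they lie in $B$ because $C$ takes values in $B$. When $\lambda_{n,k}>0$, define
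$$\Pi_k=\sum_{j\le k}\phi_j\otimes\phi_j,\qquad \widetilde\Pi_k=\sum_{j\le k}\phi_{n,j}\otimes\phi_{n,j},\qquad \widetilde R_k=\sum_{j\le k}\lambda_{n,j}^{-1}\,\phi_{n,j}\otimes\phi_{n,j}.$$
The component-wise estimator of [12] is
$$\widetilde\rho_k=\widetilde\Pi_kD_n\widetilde R_k .$$

Two classical results are needed.

**Weyl's inequality** [1, Lemma 4.2]. For every $j$, $|\lambda_{n,j}-\lambda_j|\le\|C_n-C\|$.

**McDiarmid's inequality** [10]. Let $f$ be a measurable function of $n$ independent random elements that changes by at most $d$ when any one argument is changed. Then $\Pr(f-\mathrm Ef\ge u)\le\exp\{-2u^2/(nd^2)\}$ for all $u>0$.

## 3. Assumptions and preliminary results

The first three assumptions are those of [12].

**Assumption A1.** There is a constant $M$ with $\|X_0\|_B\le M$ a.s., and $\lambda_1>\lambda_2>\dots>0$.

Write $g_j=\lambda_j-\lambda_{j+1}$. The bound in [12] is expressed through $a_1=2\sqrt2/g_1$ and $a_j=2\sqrt2\max(1/g_{j-1},1/g_j)$ for $j\ge2$.

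**Assumption A2.** The truncation levels satisfy $\lambda_{n,k_n}>0$ a.s., $k_n\to\infty$ and $k_n/n\to0$.

**Assumption A3.** As $k\to\infty$, $\alpha_k=\|\rho-\Pi_k\rho\|_{\mathcal L(B)}\to0$.

Assumption A4 of [12] is not needed. Assumption A5 of [12] is $S=\sum_j\|\phi_j\|_H^2<\infty$, and we replace it by the following.

**Assumption A5′.**

- (i) $\sigma^2=\sum_j\lambda_j\|\phi_j\|_H^2<\infty$.
- (ii) $\kappa=\sup_k\|\Pi_k\|_{\mathcal L(B)}<\infty$.

**Remark 1.** Assumption A5 implies A5′. Indeed, $\sigma^2\le\lambda_1S$, and the Cauchy–Schwarz inequality gives
$$\|\Pi_kx\|_B\le\sum_{j\le k}|\langle x,\phi_j\rangle|\,\|\phi_j\|_H\le\sqrt S\,\|x\|_B .$$

**Remark 2.** Since $\|\phi_j\|_H\ge|\phi_j|=1$, the series $S$ in fact diverges. In [12], A5 is described as the Hilbert–Schmidt property of the embedding of the reproducing kernel Hilbert space $C^{1/2}(\widetilde H)$ into $H$. That space has orthonormal basis $\{\lambda_j^{1/2}\phi_j\}$, so this property is exactly A5′(i). Section 6 shows that A5′ can be satisfied, and that part (ii) cannot simply be omitted.

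The sampling error will be measured by
$$\Delta_n=\|C_n-C\|_*+\|D_n-\rho C_n\|.$$

**Lemma 1.** *Under A1 and A5′(i), there is $c>0$ such that $\Pr(\Delta_n\ge t)\le8\exp(-cnt^2)$ for all $n\ge2$ and $t>0$.*

**Lemma 2.** *Under A1, let $L=16M(1+\|\rho\|)$. If $\Delta_n<g_k/2$, then*
$$\|\widetilde\rho_k-\Pi_k\rho\Pi_k\|_*\le\frac{L\,\Delta_n}{\lambda_k^{1/2}g_k}.$$

**Lemma 3.** *Under A3 and A5′(ii), $b_k=\|\rho-\Pi_k\rho\Pi_k\|_{\mathcal L(B)}\to0$ as $k\to\infty$.*

## 4. Proofs of the lemmas

### 4.1. Proof of Lemma 1

*The mean.* Put $s_m^2=\mathrm E\{F_m(X_0)^2\}$. Each $F_m$ is continuous for $|\cdot|$, so $s_m^2=\sum_j\lambda_jF_m(\phi_j)^2$ and $\sum_ms_m^2=\sigma^2$. Let
$$Y_{m,i}=F_m(X_i)X_i-\mathrm E\{F_m(X_0)X_0\}.$$
For $\ell\ge0$, the variable $X_\ell-\rho^\ell X_0$ is centered and independent of $X_0$. Hence $\mathrm E\{F_m(\rho^\ell X_0)^2\}\le s_m^2$, and $\mathrm E(Y_{m,\ell}\mid X_0)$ equals $F_m(\rho^\ell X_0)\rho^\ell X_0$ plus a constant vector. By the Cauchy–Schwarz inequality,
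$$|\mathrm E\langle Y_{m,0},Y_{m,\ell}\rangle|=|\mathrm E\langle Y_{m,0},F_m(\rho^\ell X_0)\rho^\ell X_0\rangle|\le M^2s_m^2\|\rho^\ell\|_{\mathcal L(B)} .$$
Since $F_m\{(C_n-C)h\}=\langle n^{-1}\sum_{i=0}^{n-1}Y_{m,i},h\rangle$, stationarity gives
$$\mathrm E\|C_n-C\|_*^2=\mathrm E\sup_m\Big|\frac1n\sum_{i=0}^{n-1}Y_{m,i}\Big|^2\le\sum_m\frac{2rM^2s_m^2}{n}=\frac{2rM^2\sigma^2}{n}.$$

Next,
$$D_n-\rho C_n=\frac1{n-1}\sum_{i=0}^{n-2}X_i\otimes\varepsilon_{i+1}+\rho(C_{n-1}-C_n).$$
We have $\|\varepsilon_i\|_B\le(1+\|\rho\|_{\mathcal L(B)})M\le rM$. The terms $X_i\otimes\varepsilon_{i+1}$ are therefore martingale differences of Hilbert–Schmidt norm at most $rM^2$. By their orthogonality, and since $\|C_{n-1}-C_n\|\le2M^2/n$,
$$\mathrm E\|D_n-\rho C_n\|\le \frac{rM^2}{\sqrt{n-1}}+\frac{2\|\rho\|M^2}{n}.$$
Thus $\mathrm E\Delta_n\le A/\sqrt n$ for a constant $A$.

*The tail.* Regard $\Delta_n$ as a function of the independent variables $\xi_0=X_0$ and $\xi_j=\varepsilon_j$, $1\le j<n$, through $X_i=\sum_{j=0}^i\rho^{i-j}\xi_j$. For arguments in the ball of radius $rM$ of $B$, we have $\|X_i\|_B\le r^2M$. Changing one argument produces a path $X'$ with $\sum_i\|X_i-X_i'\|_B\le2r^2M$. Each of $C_n$ and $D_n$ then changes by at most $4r^4M^2/(n-1)$ in the norm $\|\cdot\|_*$. After enlarging $A$, the change in $\Delta_n$ is at most $A/n$.

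For $t\ge2A/\sqrt n$, McDiarmid's inequality with $u=t/2$ gives $\Pr(\Delta_n\ge t)\le\exp\{-nt^2/(2A^2)\}$. For smaller $t$, we have $8\exp\{-nt^2/(2A^2)\}\ge8e^{-2}>1$. The lemma follows with $c=1/(2A^2)$. $\square$

### 4.2. Proof of Lemma 2

Drop the index $k$ from the operators and put $\theta=2\Delta_n/g_k<1$. By Weyl's inequality, $\lambda_{n,k}-\lambda_{k+1}$ and $\lambda_k-\lambda_{n,k+1}$ both exceed $g_k/2$, and $\lambda_{n,k}\ge\lambda_k/2$. In particular,
$$\|\widetilde R\|\le2/\lambda_k,\qquad \Delta_n\|\widetilde R\|\le\theta. \tag{1}$$
Let $T=(I-\Pi)\widetilde\Pi$. Since $\widetilde\Pi=C_n\widetilde R$, $\widetilde R=\widetilde\Pi\widetilde R$, and $C$ commutes with $\Pi$,
$$T=(I-\Pi)(C_n-C)\widetilde R+C(I-\Pi)\,T\widetilde R. \tag{2}$$

*The Hilbert norm.* Eq. (2) gives $\lambda_{n,k}\|T\|\le\Delta_n+\lambda_{k+1}\|T\|$, whence $\|T\|\le\theta$. Exchanging the roles of $C$ and $C_n$ gives $\|(I-\widetilde\Pi)\Pi\|\le\theta$, and the adjoint $\Pi(I-\widetilde\Pi)$ has the same norm. Therefore $\widetilde\Pi-\Pi=T-\Pi(I-\widetilde\Pi)$ has norm at most $2\theta$. From (1) and
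$$\widetilde\rho=\widetilde\Pi\rho\widetilde\Pi+\widetilde\Pi(D_n-\rho C_n)\widetilde R,$$
we obtain
$$\|\widetilde\rho\|\le\|\rho\|+1,\qquad\|\widetilde\rho-\Pi\rho\Pi\|\le(4\|\rho\|+1)\theta. \tag{3}$$

*The Banach norm.* Put $\mu=M\lambda_k^{-1/2}$, which is at least $1$. For every $h\in\widetilde H$,
$$\|Ch\|_B\le M\,\mathrm E|\langle X_0,h\rangle|\le M\langle Ch,h\rangle^{1/2}.$$
Taking $h=C^{-1}\Pi x$ and $h=(I-\Pi)x$ yields, respectively,
$$\|\Pi\|_*\le\mu,\qquad\|C(I-\Pi)\|_*\le\mu\lambda_k .$$
Using Eq. (2) again, together with (1), we get
$$\|T\|_*\le(1+\mu)\Delta_n\|\widetilde R\|+\mu\lambda_k\|T\|\,\|\widetilde R\|\le4\mu\theta .$$
Finally, $\widetilde\rho=\widetilde\Pi\widetilde\rho$ implies $\widetilde\rho-\Pi\rho\Pi=T\widetilde\rho+\Pi(\widetilde\rho-\Pi\rho\Pi)$. By (3),
$$\|\widetilde\rho-\Pi\rho\Pi\|_*\le4\mu\theta(\|\rho\|+1)+\mu\theta(4\|\rho\|+1)\le8(1+\|\rho\|)\mu\theta,$$
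which is the stated bound. $\square$

### 4.3. Proof of Lemma 3

For any $m$ and $k$,
$$\rho-\Pi_k\rho\Pi_k=(\rho-\Pi_m\rho)+(\Pi_m\rho-\Pi_k\rho)\Pi_k+\Pi_m\rho(I-\Pi_k).$$
Writing $\rho^\star$ for the adjoint of $\rho$ on $\widetilde H$, we deduce
$$b_k\le\alpha_m+\kappa(\alpha_m+\alpha_k)+\sum_{j\le m}|(I-\Pi_k)\rho^\star\phi_j|\,\|\phi_j\|_B .$$
For fixed $m$, the last sum tends to zero as $k\to\infty$, because $\{\phi_j\}$ is a basis of $\widetilde H$. Hence $\limsup_kb_k\le(1+\kappa)\alpha_m$. Now let $m\to\infty$. $\square$

## 5. Estimation and prediction: Strong consistency

By Remark 1, the following statement contains Theorem 1 of [12]. As there, $Q_n$ may depend on $\eta$, and its order is specified as $n\to\infty$.

**Theorem 1.** *Assume A1–A3 and A5′. For every $\eta>0$ and $n\ge2$,*
$$\Pr\big(\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\ge\eta\big)\le8\exp(-n\eta^2/Q_n), \tag{4}$$
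*where, for $n\ge n_0(\eta)$ and a constant $K$ independent of $n$ and $\eta$,*
$$Q_n=\frac{K}{\lambda_{k_n}g_{k_n}^2}=\mathcal O\Big\{\Big(\lambda_{k_n}^{-1}k_n\sum_{j=1}^{k_n}a_j\Big)^2\Big\}. \tag{5}$$
*Moreover, $\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\to0$ a.s. whenever*
$$\lambda_{k_n}^{-1/2}g_{k_n}^{-1}=o\big\{\sqrt{n/\ln n}\big\}, \tag{6}$$
*and in particular whenever $k_n\lambda_{k_n}^{-1}\sum_{j\le k_n}a_j=o\{\sqrt{n/\ln n}\}$.*

*Proof.* Write $k=k_n$ and $t=\eta\lambda_k^{1/2}g_k/(2L)$. Since $\lambda_{k_n}\to0$, we have $t\le g_k/2$ for large $n$. Lemmas 2 and 1 then give
$$\Pr\big(\|\widetilde\rho_k-\Pi_k\rho\Pi_k\|_{\mathcal L(B)}\ge\eta/2\big)\le\Pr(\Delta_n\ge t)\le8\exp(-n\eta^2\lambda_kg_k^2/K), \tag{7}$$
with $K=4L^2/c$. By Lemma 3, $b_{k_n}\le\eta/2$ for large $n$. The triangle inequality now proves (4) for $n\ge n_0(\eta)$. For the finitely many remaining $n$, take $Q_n=n\eta^2$, so that the right-hand side of (4) exceeds $1$.

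The order bound in (5) follows from $g_k^{-1}\le a_k$ and $\lambda_k^{-1}\le\lambda_1\lambda_k^{-2}$. Under (6), $Q_n=o(n/\ln n)$, so the bounds (4) are summable for every $\eta>0$. The Borel–Cantelli lemma completes the proof. $\square$

**Corollary 1.** *Under A1–A3, A5′ and (6), $\|\widetilde\rho_{k_n}(X_n)-\rho(X_n)\|_B\to0$ a.s.*

Indeed, this norm is almost surely at most $M\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}$.

**Remark 3.** Eq. (7) uses neither A3 nor A5′(ii). Under A1, A2, A5′(i) and (6), it gives
$$\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}-b_{k_n}\to0\quad\text{a.s.}$$
In that setting, the estimator is strongly consistent if and only if $b_{k_n}\to0$.

## 6. Examples: Spaces of wavelet coefficients

Section 6 of [12] takes the $F_m$ to be the wavelet coefficient functionals on $B^0_{\infty,\infty}[0,1]$. These identify the closed span of the wavelets with $c_0$. We therefore take $B=c_0$, with unit vectors $e_j$ and coordinate functionals $F_j$. Then $H=\ell^2$, and the vectors $u_j=t_j^{-1/2}e_j$ form an orthonormal basis of $\widetilde H$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-\sqrt3,\sqrt3]$.

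In both examples, any finite set of coordinates of $\varepsilon_0$ has a joint density. Conditioning successively on the past shows that $X_0,\dots,X_{n-1}$ are a.s. linearly independent. Thus $\lambda_{n,k}>0$ a.s. for $k\le n$, as A2 requires.

### 6.1. Processes satisfying the assumptions

Let $t_j$ be proportional to $j^{-\beta}$, with $\beta>1$. Let $\rho e_j=\rho_je_j$, where $|\rho_j|\le1/2$ and $\rho_j\to0$, and let
$$\varepsilon_0=\sum_j\{(1-\rho_j^2)t_j\}^{1/2}\zeta_je_j .$$
Then $X_0$ is bounded in $c_0$, and its coordinates are independent with variances $t_j$. Hence $\phi_j=u_j$, $\lambda_j=t_j^2$, $\sigma^2=\kappa=1$ and $\alpha_k=\sup_{j>k}|\rho_j|$. Assumptions A1, A3 and A5′ all hold.

Condition (6) reads $k_n^{3\beta+1}=o\{\sqrt{n/\ln n}\}$. The corresponding condition in [12] has exponent $4\beta+3$.

### 6.2. The Hilbert–Schmidt property alone does not suffice

Let $t_j$ be proportional to $4^{-j^2}$, and set $\rho e_{2m-1}=0$ and $\rho e_{2m}=2^{-m}e_{2m}$. Define $C$ by
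$$\phi_{2m-1}=\frac{u_{2m-1}+u_{2m}}{\sqrt2},\qquad \phi_{2m}=\frac{u_{2m-1}-u_{2m}}{\sqrt2},\qquad\lambda_{2m-1}=t_{2m}^2,\qquad\lambda_{2m}=\frac{t_{2m}^2}2 .$$
Both operators preserve the planes $E_m=\operatorname{span}(e_{2m-1},e_{2m})$. On $E_m$ we have $\|x\|_B\le\|x\|_H\le t_{2m}^{-1/2}|x|$, and the operator $G=C-\rho C\rho^\star$ has its eigenvalues in $[t_{2m}^2/4,\,t_{2m}^2]$.

Take $\varepsilon_0=\sum_j\zeta_jG^{1/2}u_j$. Its component in $E_m$ has $B$-norm at most $(6t_{2m})^{1/2}$, so $\varepsilon_0$ and $X_0$ are bounded in $c_0$. The covariance of $X_0$ is $\sum_{\ell\ge0}\rho^\ell G(\rho^\star)^\ell=C$. Thus A1 holds.

Assumption A5′(i) holds because $\sigma^2\le2\sum_mt_{2m}$. On each $E_m$,
$$\sum_jF_j(x)^2/t_j\le t_{2m}^{-2}|x|^2\le\langle C^{-1}x,x\rangle ,$$
and summing over $m$ gives the continuous embedding required by A4 of [12].

For $k=2m$, $\Pi_k$ is a coordinate projection, and $\alpha_k=2^{-m-1}$. For $k=2m-1$, put $q=(t_{2m-1}/t_{2m})^{1/2}=2^{4m-1}$. Then
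$$\Pi_ke_{2m-1}=\tfrac12(e_{2m-1}+qe_{2m}),\qquad\Pi_ke_{2m}=\tfrac12(q^{-1}e_{2m-1}+e_{2m}).$$
Hence $\|(I-\Pi_k)e_{2m}\|_B=1/2$, and again $\alpha_k=2^{-m-1}$. So A3 holds. However, $\rho e_{2m-1}=0$, while
$$\Pi_k\rho\Pi_ke_{2m-1}=2^{-m-2}(e_{2m-1}+qe_{2m}).$$
It follows that $b_{2m-1}\ge8^{m-1}$.

Let $k_n\to\infty$ through odd integers, slowly enough to satisfy (6) and all the growth conditions in [12]. By Remark 3,
$$\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\to\infty\quad\text{a.s.}$$
Thus A1–A4 and the Hilbert–Schmidt property do not imply consistency.

## 7. Final comments

The simplification comes from Eq. (2). It removes the sign conventions, the kernel estimates and the bounds on individual eigenvectors in Lemmas 5–8 of [12]. Since no sum over eigenvectors is taken, the factor $k_n\sum_{j\le k_n}a_j$ is replaced by $1/g_{k_n}$. The rigged Hilbert space structure and the auxiliary growth conditions of [12] are not required, and Lemma 1 takes the place of the exponential inequalities quoted there from [1].

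The truncation error is handled in Remark 6 of [12] without proof. Lemma 3 supplies this step, and it is the only place where A3 and A5′(ii) are used.
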